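# On the relaxation of optimal control problems without growth conditions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A relaxation should assign to every limit of trajectories the lowest cost at which this limit can be approached. Dikariev and Pickenhain [4] compare three candidates on unbounded time domains: Γ-regularization, Young measures and convex combinations. They link the first to the other two by a growth condition, and show by an example that otherwise the relaxations can differ. This leaves the question of which relaxation is the right one when no growth condition holds.

We show that in general it is none of the three, and we determine the right one under Lipschitz and constant rank hypotheses. The answer depends on the convergence of the trajectories, which we measure in $q$-variation. For $1<q<2$ it is the Γ-regularization. For $q\ge2$, and in particular for uniform convergence, it is a fourth relaxation, which also contains the Lie brackets of all directions that take neither time nor cost. For semialgebraic data the hypotheses hold outside a nowhere dense set. For arcs that meet this set, the relaxed cost need not be an integral at all.

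The classical theory for superlinear growth is in [5], and Guerra and Sarychev [7] treat linear growth. For unbounded differential inclusions, Ioffe [10] approximates convexified trajectories by ordinary ones. The half-line is treated by Ingalls, Sontag and Wang [9]. Semicontinuity without growth is the subject of Serrin's theorem [13], where the role of straight lines in the graph of the integrand was identified by Gori and Maggi [6]. For control-affine systems, the approximation of bracket motions and the passage to a quotient are well known [14, 2]. Enlarging a system by convex hulls and brackets is the technique of Jurdjevic and Kupka [11]; see also Gurman [8]. To our knowledge, what is new here is the exact relaxed cost for arbitrary dependence on the control, the threshold $q=2$ for relaxation, and the sharp number of enlargement steps.

We consider the problem

$$
\begin{aligned}
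&J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt\to\text{Min},\\
&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e. on }\Omega,\qquad x(0)=x_0 ,
\end{aligned}\tag{P}
$$

with $x$ locally absolutely continuous and $u$ measurable. Unless stated otherwise, $\Omega=[0,\infty)$. We write $z=(t,\xi)\in\mathbb R^{1+n}$ and assume throughout:

- $U\subseteq\mathbb R^m$ is closed and nonempty;
- $f:\mathbb R^{1+n}\times U\to\mathbb R^n$ and $r:\mathbb R^{1+n}\times U\to[0,\infty)$ are continuous;
- $f(\cdot,v)$ is locally Lipschitz for each fixed $v$, with no uniformity in $v$.

A **process** is a pair $(x,u)$ that satisfies the constraints of (P) with an arbitrary initial state. In contrast to [4], we do not require $\dot x$ to lie in a weighted space. Put
$$g(z,\eta)=\inf\{r(z,v)\mid v\in U,\ f(z,v)=\eta\},$$
and let $g^{**}$ be its Γ-regularization in $\eta$, that is, the supremum of its affine minorants.

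**Definition 1.1** For a continuous function $y$ on an interval and $1\le q<\infty$ let
$$\operatorname{var}_q(y)=\sup_{s_0<\dots<s_N}\Big(\sum_i|y(s_{i+1})-y(s_i)|^q\Big)^{1/q},\qquad \|y\|_{(q)}=\sup|y|+\operatorname{var}_q(y),$$
and let $\|y\|_{(\infty)}=\sup|y|$. The **envelope** $J_q(x)$ is the infimum of $\liminf_k J(x_k,u_k)$ over all sequences of processes with $\|x_k-x\|_{(q)}\to0$ on every compact subinterval of $\Omega$. As usual, $\inf\emptyset=+\infty$.

We collect the velocities of time, state and cost in vectors $w=(\tau,\eta,\rho)\in\mathbb R^{n+2}$. Let $C(z)$ be the closed convex cone generated by
$$X_v(z)=(1,f(z,v),r(z,v)),\quad v\in U,\qquad\text{and}\qquad E=(0,0,1).$$
Its slice $\{\tau=1\}$ is the closed convex hull of the epigraph of $g(z,\cdot)$, which is the epigraph of $g^{**}(z,\cdot)$.

A **cone field** $K$ assigns to each $z$ in an open set a closed convex cone $K(z)\subseteq H:=\{\tau\ge0,\ \rho\ge0\}$. The lineality space $\operatorname{lin}K=K\cap(-K)$ consists of vectors $(0,\eta,0)$. We regard its sections as time-dependent vector fields on $\mathbb R^n$, with bracket $[Y,Z]=Z_\xi Y-Y_\xi Z$. Smooth means $C^\infty$.

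**Definition 1.2** A cone field $K$ is **saturated** if the bracket of any two smooth local sections of $\operatorname{lin}K$ is again a section of $\operatorname{lin}K$. The field $H$ is saturated, and so is every intersection of saturated fields. Hence there is a smallest saturated field $C^\sharp\supseteq C$ on $\mathbb R^{1+n}$. The **Lie regularization** of $g$ is
$$g^\sharp(z,\eta)=\inf\{\rho\mid(1,\eta,\rho)\in C^\sharp(z)\}.$$

Clearly $0\le g^\sharp\le g^{**}\le g$.

**Definition 1.3** A field $K$ of closed convex cones is **locally Lipschitz** on an open set $O$ if for every compact $Q\subset O$ there is an $L$ with
$$\operatorname{dist}(w,K(z'))\le L\,|z-z'|\,|w|\qquad(z,z'\in Q,\ w\in K(z)).$$
Problem (P) is **regular** on $O$ if $C^\sharp$ is locally Lipschitz on $O$ and $\operatorname{lin}C^\sharp$ is a smooth distribution of locally constant rank on $O$.

We also use a local version of the dual objects of Klötzler [12] and Vinter [15]. A **subsolution** is a smooth function $S$ on an open subset of $\mathbb R^{1+n}$ with $S_t+S_\xi f(\cdot,v)\le r(\cdot,v)$ for all $v\in U$. For continuous $x$ put
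$$J^*(x)=\sup\sum_i\big[S_i(b_i,x(b_i))-S_i(a_i,x(a_i))\big].\tag{1.1}$$
The supremum runs over finite, possibly empty, families of non-overlapping intervals $[a_i,b_i]\subseteq\Omega$ and of subsolutions $S_i$ defined near the graph of $x|_{[a_i,b_i]}$.

**Theorem 1.4** *Let $O\subseteq\mathbb R^{1+n}$ be open, and let $x:\Omega\to\mathbb R^n$ be continuous with graph in $O$.*

*(a) If $C$ is locally Lipschitz on $O$ and $x$ is locally absolutely continuous, then*
$$J_q(x)=\int_\Omega g^{**}(t,x,\dot x)\,dt\qquad\text{for }1<q<2 .$$

*(b) If (P) is regular on $O$ and $x$ is locally absolutely continuous, then*
$$J_q(x)=\int_\Omega g^{\sharp}(t,x,\dot x)\,dt\qquad\text{for }2\le q\le\infty .$$

*(c) If (P) is regular on $O$, then $J_\infty(x)=J^*(x)$, and for $z\in O$*
$$g^\sharp(z,\eta)=\sup\{S_t(z)+S_\xi(z)\eta\mid S\text{ is a subsolution near }z\}.\tag{1.2}$$

*The same holds on a compact interval $\Omega$, and there the approximating trajectories can be given the same initial state as $x$.*

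On the half-line the initial state must in general be allowed to vary [9]. Corollary 6.2 gives a condition under which it can be kept.

Formula (1.2) shows how the two regularizations differ. The function $g^{**}$ is the supremum of all affine minorants of $g$, whereas $g^\sharp$ uses only those that extend to nearby points as total derivatives.

**Theorem 1.5** *Let $r=\vartheta(t)\,r_0$ with $\vartheta>0$ of class $C^1$, and let $U$, $f$, $r_0$ be semialgebraic. Then there is a dense open semialgebraic set $O\subseteq\mathbb R^{1+n}$ on which $C$ is locally Lipschitz and (P) is regular. On $O$, the field $C^\sharp$ is obtained from $C$ by at most $\lfloor(n-1)/2\rfloor$ steps*
$$K\mapsto\operatorname{cl}\big(K+\operatorname{Lie}(\operatorname{lin}K)\big),\tag{1.3}$$
*where $\operatorname{Lie}$ denotes the span of the smooth sections and their iterated brackets. The bound on the number of steps is sharp.*

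Section 3 contains the upper bounds for the envelopes, and Sections 4 and 5 complete the proof of Theorem 1.4. Section 6 proves Theorem 1.5 and draws consequences, among them a Frobenius criterion for the semicontinuity of the Γ-regularized functional. Section 7 gives examples.

## 2. Preliminaries

We write $P=(z,c)$ for the points of $\mathbb R^{n+2}$, where $c$ is the accumulated cost. Objects that depend on $z$ are also regarded as functions of $P$. The closed ball of radius $M$ about $0$ is $B_M$, and $K^\circ$ is the polar cone of $K$.

The seminorm $\operatorname{var}_q$ is nonincreasing in $q$, subadditive over adjacent intervals, and invariant under continuous monotone surjective changes of parameter. Moreover,
$$\operatorname{var}_{q'}(y)\le\operatorname{var}_q(y)^{q/q'}\,(2\sup|y|)^{1-q/q'}\qquad(q<q').\tag{2.1}$$

We use four known results. Lipschitz continuity of compact-valued maps refers to the Hausdorff distance.

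1. **Young's inequality** [16]. For $1\le q<2$ there is a constant $\kappa_q$ such that $|\int y\cdot\dot x\,dt|\le\kappa_q\|y\|_{(q)}\operatorname{var}_q(x)$ for continuous $y$ and absolutely continuous $x$ on a compact interval.
2. **Lipschitz selections** [1, Ch. 9]. A Lipschitz map with nonempty compact convex values in a Euclidean space has a Lipschitz selection through each point of its graph.
3. **Filippov's theorem** [1, Thm. 10.4.1], in backward time. Let $F(s,\cdot)$ be $L$-Lipschitz in a tube about an absolutely continuous curve $\omega$ on $[0,l]$, with $F$ continuous in $s$ and with nonempty compact values. Suppose that $\varepsilon=e^{Ll}\int_0^l\operatorname{dist}(\omega',F(s,\omega))\,ds$ is less than the radius of the tube. Then $\tilde\omega'\in F(s,\tilde\omega)$ has a solution with $\tilde\omega(l)=\omega(l)$ and $\sup|\tilde\omega-\omega|\le\varepsilon$.
4. **Generic Lipschitz continuity** [3, §4.3]. A semialgebraic map from an open set into the nonempty closed subsets of a ball is locally Lipschitz on a dense open semialgebraic subset.

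**Lemma 2.1** *Let the field $K$ be locally Lipschitz on $O$. Then its graph is relatively closed, and the maps $z\mapsto K(z)\cap B_M$ and $z\mapsto K(z)^\circ\cap B_M$ are locally Lipschitz.*

**Proof** Closedness follows directly from Definition 1.3. For $\ell\in K(z)^\circ$ we have
$$\operatorname{dist}(\ell,K(z')^\circ)=\max\{\ell\cdot w\mid w\in K(z')\cap B_1\}\le L|z-z'||\ell|,$$
so $K^\circ$ is locally Lipschitz as well. Finally, the projection onto a closed convex cone does not increase the norm. □

In particular, the integrands in Theorem 1.4 are lower semicontinuous on $O\times\mathbb R^n$, and the integrals are well defined.

**Lemma 2.2** *If $K\supseteq C$ is a saturated cone field on an open set $O$, then $C^\sharp\subseteq K$ on $O$. Every subsolution satisfies $S_t+S_\xi\eta\le g^\sharp(\cdot,\eta)$ on its domain.*

**Proof** The field $K$ remains saturated when it is extended by $H$ outside $O$. This gives the first claim. We apply it to $K=\{w\in H\mid S_t\tau+S_\xi\eta\le\rho\}$, which contains $C$. The sections of $\operatorname{lin}K$ are the fields that annihilate $S$, and these are closed under brackets. □

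## 3. Approximation of relaxed arcs

**Definition 3.1** An **elementary path** in $\mathbb R^{n+2}$ is a finite concatenation of integral curves of fields $\lambda X_v$ or $\lambda E$, with constants $\lambda\ge0$ and $v\in U$. A continuous path $\gamma$ on a compact interval is **$q$-attainable** if it is the $\|\cdot\|_{(q)}$-limit of elementary paths that have the same terminal point as $\gamma$.

Attainability is preserved by increasing affine changes of parameter, and by $\|\cdot\|_{(q)}$-limits with fixed terminal point. The next lemma adapts the backward construction of [9].

**Lemma 3.2** *Let $\gamma_1,\gamma_2,\dots$ be finitely or infinitely many $q$-attainable paths, each starting where the previous one ends, and let $\varepsilon_k>0$. Then there are elementary paths $\sigma_k$, each starting where the previous one ends, with $\|\sigma_k-\gamma_k\|_{(q)}<\varepsilon_k$. In the finite case the last terminal point can be kept, so the concatenation of the $\gamma_k$ is $q$-attainable.*

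**Proof** For an elementary path $\pi$ let $\pi^P$ be the path with the same fields and switching points that ends at $P$. It exists for $P$ near the terminal point of $\pi$, and it depends continuously on $P$ in $\|\cdot\|_{(1)}$.

Put $\delta_0=1$. Given $\delta_{k-1}$, choose an elementary path $\pi_k$ with the terminal point of $\gamma_k$ and
$$\|\pi_k-\gamma_k\|_{(q)}<\min\{\varepsilon_k,\delta_{k-1}\}.$$
Choose a closed ball $V_k$ of radius $\delta_k>0$ about this terminal point such that the inequality persists for $\pi_k^P$, $P\in V_k$. For $k\ge2$, the initial point of $\pi_k^P$ defines a continuous map $\phi_k:V_k\to V_{k-1}$.

There are points $P_k\in V_k$ with $\phi_k(P_k)=P_{k-1}$. In the finite case we start from the centre of the last ball. The infinite case follows from the finite one by compactness and a diagonal argument. Take $\sigma_k=\pi_k^{P_k}$. □

For $1<q<\infty$ we introduce a set modelled on Clarke's tangent cone. A vector $w$ belongs to $R_q(z)$ if for every $\varepsilon>0$ there is a $\delta>0$ with the following property. For all $0<h<\delta$ and all $P=(z',c)$ with $|z'-z|<\delta$, there is a $q$-attainable path $\gamma$ on $[0,1]$ with
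$$\gamma(1)=P,\qquad|\gamma(1)-\gamma(0)-hw|\le\varepsilon h,\qquad\operatorname{var}_q(\gamma)^q\le\varepsilon h.\tag{3.1}$$

**Lemma 3.3** *$R_q$ is a cone field containing $C$.*

**Proof** The set $R_q(z)$ is a closed cone by its definition. It is closed under addition, since two paths as in (3.1) can be concatenated by Lemma 3.2. It lies in $H$, because $t$ and $c$ do not decrease along attainable paths. An integral curve of $hX_v$ or $hE$ on $[0,1]$ has $\operatorname{var}_q^q=O(h^q)=o(h)$. Hence $X_v(z)$ and $E$ belong to $R_q(z)$. □

**Lemma 3.4** *Let $F$ be locally Lipschitz on an open set $O$, with nonempty compact convex values $F(z)\subseteq R_q(z)$. Then every Lipschitz path $\gamma$ over $O$ with $\gamma'\in F(\gamma)$ a.e. is $q$-attainable.*

**Proof** After rescaling $F$ we may assume that $\gamma$ is defined on $[0,1]$. Let $Q\subset O$ be a compact neighbourhood of the projection of $\gamma$. Let $L$ be a Lipschitz constant and $M$ a bound for $F$ on $Q$. Fix a small $\varepsilon>0$. The graph of $F$ over $Q$ is compact. By a finite covering, there is a $\delta>0$ such that (3.1) can be satisfied for all $P$ over $Q$, all $w\in F(P)$ and all $h<\delta$.

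Let $h=1/N<\delta$ and $s_i=ih$. We construct points $P_i$ backwards from $P_N=\gamma(1)$, and write $d_i=P_i-\gamma(s_i)$. Suppose that $P_{i+1}$ lies over $Q$. Since $F(P_{i+1})$ is convex, it contains a vector $w_i$ with
$$\Big|w_i-\frac{\gamma(s_{i+1})-\gamma(s_i)}h\Big|\le L(|d_{i+1}|+Mh).$$
Choose a path as in (3.1) for $P_{i+1}$ and $w_i$, parametrize it by $[s_i,s_{i+1}]$, and let $P_i$ be its initial point. Then
$$|d_{i+1}-d_i|\le h\,(\varepsilon+LMh+L|d_{i+1}|),\qquad\text{hence}\qquad|d_i|\le e^L(\varepsilon+LMh).$$
For small $\varepsilon$ and $h$, all $P_i$ therefore lie over $Q$. The concatenation $\tilde\gamma$ of the chosen paths is $q$-attainable and ends at $\gamma(1)$.

Write $\tilde\gamma-\gamma=d+\beta$, where $d$ is the piecewise affine interpolant of the $d_i$. Below, $\kappa$ denotes constants independent of $\varepsilon$ and $h$. We have $\|d\|_{(1)}\le\kappa(\varepsilon+h)$. The function $\beta$ vanishes at all nodes, and its $q$-variation on each cell is at most $(\varepsilon h)^{1/q}+\kappa h$. An increment of $\beta$ over an interval containing nodes is the sum of the increments over the two end pieces of that interval. Therefore
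$$\operatorname{var}_q(\beta)^q\le2^{q-1}\sum_i\operatorname{var}_q\big(\beta|_{[s_i,s_{i+1}]}\big)^q\le\kappa(\varepsilon+h^{q-1}).$$
Since $\sup|\beta|\le\operatorname{var}_q(\beta)$, the distance $\|\tilde\gamma-\gamma\|_{(q)}$ can be made arbitrarily small. □

The usual commutator loop would put brackets into $R_q$ only for $q>2$. To reach $q=2$ we use a lacunary loop, of the kind that shows the failure of Young's inequality at this exponent [16].

**Lemma 3.5** *$R_2$ is saturated. Consequently $C^\sharp\subseteq R_2$.*

**Proof** For $s\in[0,1]$ put
$$\varphi(s)=\varphi_1(s)+\mathrm i\varphi_2(s)=\frac1{\sqrt{\pi N}}\sum_{j=1}^N2^{-j}\big(e^{2\pi\mathrm i4^js}-1\big).$$
Then $\varphi(0)=\varphi(1)=0$, and orthogonality gives $\int_0^1\varphi_1\varphi_2'\,ds=1$. Over an interval of length $l$, the $j$-th summand changes by at most $\min\{2^{1-j},2\pi2^jl\}$. Splitting the sum at $2^j=l^{-1/2}$ bounds its total change by $(4+4\pi)\sqrt l$. Hence $\operatorname{var}_2(\varphi)\le17/\sqrt{\pi N}$.

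Let $Y,Z$ be smooth sections of $\operatorname{lin}R_2$ near $z$, and let $\gamma$ solve
$$\gamma'=\sqrt h\,\big(\varphi_1'Y(\gamma)+\varphi_2'Z(\gamma)\big),\qquad\gamma(1)=P.$$
For small $h$ this path is $2$-attainable, by Lemma 3.4 with $F=\{aY+bZ\mid|a|,|b|\le1\}$. For fixed $N$, and uniformly for $P$ over a neighbourhood of $z$,
$$\gamma=P+\sqrt h\,\big(\varphi_1Y(P)+\varphi_2Z(P)\big)+O(h)\qquad\text{in }\|\cdot\|_{(1)}.$$
We insert this into the equation and integrate. Using $\int\varphi_j'=\int\varphi_j\varphi_j'=0$ and $\int\varphi_1\varphi_2'=-\int\varphi_2\varphi_1'=1$, we get
$$\gamma(1)-\gamma(0)=h\,[Y,Z](P)+O(h^{3/2}).$$
The expansion also gives
$$\operatorname{var}_2(\gamma)\le\frac{17\sqrt h}{\sqrt{\pi N}}\big(|Y(P)|+|Z(P)|\big)+O(h).$$
Choosing first $N$ large and then $\delta$ small, we obtain (3.1) for $w=[Y,Z](z)$. Exchanging $Y$ and $Z$ gives it for $-w$. □

Next we return from paths to processes.

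**Lemma 3.6** *Let $1<q\le\infty$. Let $x$ be continuous, and locally absolutely continuous if $q<\infty$. Let $c$ be continuous, nondecreasing and bounded, with $c(0)=0$. Suppose that $\Omega$ has a locally finite partition into compact intervals on each of which $t\mapsto(t,x(t),c(t))$ is $q$-attainable after an increasing homeomorphic change of parameter. Then $J_q(x)\le\sup c$. If $\Omega$ is compact, the approximating trajectories can be given the terminal state of $x$.*

**Proof** Parametrize the $k$-th piece by $[k-1,k]$, so that the whole path reads $(\theta,x\circ\theta,c\circ\theta)$. Lemma 3.2 gives a path $(\tilde\theta,\tilde y,\tilde c)$ whose $k$-th piece is elementary and within $\varepsilon_k\le1$ of the given one.

Along integral curves of $E$ only the cost coordinate moves. Hence $\tilde y=\tilde x\circ\tilde\theta$, where $\tilde x$ is a trajectory starting at time $\tilde\theta(0)$ whose control is piecewise constant on bounded intervals. Its cost is at most $\sup\tilde c-\tilde c(0)\le\sup c+2\sup_k\varepsilon_k$.

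Extend $x$ by $x(0)$ to negative times. Then
$$(\tilde x-x)\circ\tilde\theta=(\tilde y-x\circ\theta)+(x\circ\theta-x\circ\tilde\theta).$$
On $[k-1,k]$ the first term has norm at most $\varepsilon_k$, and the second tends to zero uniformly as $\varepsilon_k\to0$. If $q<\infty$, the second term also has uniformly bounded $1$-variation, because $\theta$ and $\tilde\theta$ are monotone. By (2.1) it tends to zero in $\|\cdot\|_{(q)}$. A suitable choice of the $\varepsilon_k$ thus makes $\|\tilde x-x\|_{(q)}$ arbitrarily small.

If $\tilde\theta(0)<0$, we restrict $\tilde x$ to $\Omega$, which does not increase the cost. If $\tilde\theta(0)>0$, we extend $\tilde x$ back to time $0$ with a fixed control value. The resulting changes of cost and norm vanish as $\varepsilon_1\to0$. The last claim follows from the finite case of Lemma 3.2. □

**Lemma 3.7** *Let $x$ be locally absolutely continuous with graph in $O$. If $C$ is locally Lipschitz on $O$, then $J_q(x)\le\int_\Omega g^{**}(t,x,\dot x)\,dt$ for $1<q<\infty$. If $C^\sharp$ is locally Lipschitz on $O$, then $J_2(x)\le\int_\Omega g^\sharp(t,x,\dot x)\,dt$.*

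**Proof** Let $(K,G)=(C,g^{**})$, or let $(K,G)=(C^\sharp,g^\sharp)$ and $q=2$. In both cases $K\subseteq R_q$. We may assume that $c(t)=\int_0^tG(s,x,\dot x)\,ds$ is bounded. The path $(t,x(t),c(t))$ has its derivative in $K$ almost everywhere. After parametrization by arc length, its derivative lies in $K\cap B_1$. Its compact pieces are $q$-attainable by Lemmas 2.1 and 3.4, so Lemma 3.6 applies. □

## 4. Equivalence of the envelope and Γ-regularization for $q<2$

**Lemma 4.1** *Let $C$ be locally Lipschitz on $O$, and let $x$ be locally absolutely continuous with $(t,x(t))\in O$ for almost all $t$. Let $1\le q<2$, and let $(x_k,u_k)$ be processes such that, on every compact interval, $x_k\to x$ uniformly and $\sup_k\operatorname{var}_q(x_k)<\infty$. Then*
$$\liminf_kJ(x_k,u_k)\ge\int_\Omega g^{**}(t,x,\dot x)\,dt.$$

**Proof** We may assume that $J(x_k,u_k)\to\alpha<\infty$. By Helly's theorem we may also assume that $c_k(t)=\int_0^tr(s,x_k,u_k)\,ds$ converges pointwise to a nondecreasing function $c$ with $0\le c\le\alpha$.

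Let $t_0$ be an interior Lebesgue point of $\dot x$ such that $\dot c(t_0)$ exists and $z_0=(t_0,x(t_0))\in O$. Let $a_0+b_0\cdot\eta$ be an affine minorant of $g(z_0,\cdot)$, so that $(a_0,b_0,-1)\in C(z_0)^\circ$. By Lemma 2.1 there is a local Lipschitz selection of $C^\circ$ through this point. Normalizing its last component, we obtain Lipschitz functions $a,b$ near $z_0$ with
$$a(z_0)=a_0,\qquad b(z_0)=b_0,\qquad a+b\cdot f(\cdot,v)\le r(\cdot,v)\quad(v\in U).$$
For small $h>0$ and large $k$ it follows that
$$c_k(t_0+h)-c_k(t_0)\ge\int_{t_0}^{t_0+h}\big(a(t,x_k)+b(t,x_k)\cdot\dot x_k\big)\,dt .$$

Fix $q'\in(q,2)$. By (2.1), $x_k\to x$ and $b(\cdot,x_k)\to b(\cdot,x)$ in $\|\cdot\|_{(q')}$ on $[t_0,t_0+h]$. Young's inequality therefore allows us to pass to the limit in $k$. Dividing by $h$ and letting $h\to0$, we get $\dot c(t_0)\ge a_0+b_0\cdot\dot x(t_0)$.

The minorant was arbitrary, so $\dot c\ge g^{**}(t,x,\dot x)$ almost everywhere. The claim follows from $\alpha\ge\int_\Omega\dot c\,dt$. □

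Lemmas 3.7 and 4.1 prove Theorem 1.4(a).

Lemma 4.1 covers locally uniformly convergent sequences that are bounded in a weighted space $W^{1,n}_p(\Omega,\nu)$ as in [4], if the weight is locally bounded away from zero. It also covers those bounded in a Hölder space with exponent greater than $1/2$.

## 5. Equivalence of the envelope and Lie regularization for $q\ge2$

In this section (P) is regular on $O$. The distribution $\operatorname{lin}C^\sharp$ is then smooth and involutive, and $t$ is one of its first integrals. By the theorem of Frobenius, each point of $O$ has a neighbourhood with smooth coordinates $(t,y,\zeta)\in\mathbb R\times\mathbb R^{n-d}\times\mathbb R^d$ in which $\operatorname{lin}C^\sharp$ is spanned by the $\zeta$-directions. In these coordinates
$$C^\sharp(z)=\hat C(z)\times\mathbb R^d ,$$
where $\hat C(z)$ is a closed convex cone in the space of velocities $(\tau,\eta,\rho)$ of $(t,y,c)$. The cone $\hat C(z)$ contains $E$, contains no line, and is locally Lipschitz in $z$. Put
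$$\Lambda(z)=\{(a,b)\in\mathbb R\times\mathbb R^{n-d}\mid(a,b,-1)\in\operatorname{int}\hat C(z)^\circ\}.$$

**Lemma 5.1** *The set $\Lambda(z)$ is open and nonempty, and*
$$\hat C(z)=\{(\tau,\eta,\rho)\mid a\tau+b\cdot\eta\le\rho\ \text{ for all }(a,b)\in\Lambda(z)\}.\tag{5.1}$$
*For $(a,b)\in\Lambda(z)$ the function $S=at+b\cdot y$ is a subsolution near $z$. Formula (1.2) holds on $O$.*

**Proof** Since $\hat C(z)$ contains no line, the interior of its polar is nonempty and dense in the polar. For each interior point $\ell$ there is a $\kappa>0$ with $\ell\cdot w\le-\kappa|w|$ on $\hat C(z)$. Taking $w=E$ shows that the last component of $\ell$ is negative. The first assertion now follows from the bipolar theorem.

By the Lipschitz property, $\ell\cdot w\le0$ holds on $\hat C(z')$ for all $z'$ near $z$. For $\ell=(a,b,-1)$ and the vectors $X_v(z')$, this is the subsolution inequality.

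If a number $\rho$ is at least the supremum in (1.2), then (5.1) shows that $g^\sharp(z,\eta)\le\rho$. The opposite inequality in (1.2) is Lemma 2.2. □

If $J^*(x)<\infty$, let $c(t)$ be the supremum in (1.1) restricted to intervals contained in $[0,t]$. Then $c$ is nondecreasing, $c(0)=0$ and $c\le J^*(x)$. Appending one interval to a family shows that, for every subsolution $S$,
$$c(t)-S(t,x(t))\ \text{ is nondecreasing on each interval on which it is defined.}\tag{5.2}$$

**Lemma 5.2** *For continuous $x$ we have $J^*(x)\le J_\infty(x)$. If $x$ is locally absolutely continuous and $(t,x(t))\in O$ for almost all $t$, then $\int_\Omega g^\sharp(t,x,\dot x)\,dt\le J^*(x)$.*

**Proof** Fix a family as in (1.1), and let $(x_k,u_k)$ be processes with $x_k\to x$ locally uniformly. For large $k$ the graph of $x_k|_{[a_i,b_i]}$ lies in the domain of $S_i$, so
$$S_i(b_i,x_k(b_i))-S_i(a_i,x_k(a_i))\le\int_{a_i}^{b_i}r(t,x_k,u_k)\,dt .$$
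We sum over $i$, use $r\ge0$, and let $k\to\infty$. This gives the first claim.

For the second, assume $J^*(x)<\infty$. By (5.2) and (1.2), $\dot c\ge g^\sharp(t,x,\dot x)$ at each $t$ where $c$ and $x$ are differentiable and $(t,x(t))\in O$. It remains to integrate. □

Together with Lemma 3.7, this gives for $2\le q\le\infty$
$$\int_\Omega g^\sharp(t,x,\dot x)\,dt\le J^*(x)\le J_\infty(x)\le J_q(x)\le J_2(x)\le\int_\Omega g^\sharp(t,x,\dot x)\,dt,$$
which is Theorem 1.4(b). We turn to arcs that are merely continuous.

**Lemma 5.3** *If $x$ is continuous with graph in $O$, then $J_\infty(x)\le J^*(x)$.*

**Proof** Assume $J^*(x)<\infty$. The monotone functions in (5.2) have the same jumps as $c$. We may therefore replace $c$ by its continuous part without losing (5.2).

By Lemma 5.1, each point of the graph has a coordinate neighbourhood on which $n-d+2$ functions $a_jt+b_j\cdot y$, with affinely independent $(a_j,b_j)$, are subsolutions. Choose a locally finite partition of $\Omega$ into compact intervals such that the graph over each of them lies in one such neighbourhood. Fix one interval, and write the path $(t,x(t),c(t))$ in coordinates as $(\omega,\zeta)$, with $\omega=(t,y,c)$.

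The vectors $(a_j,b_j,-1)$ form a basis, and their scalar products with $\omega$ are monotone by (5.2). So $\omega$ has bounded variation, and we parametrize the path by the arc length $s$ of $\omega$. Wherever $\omega'(s)$ exists, (5.2) and Lemma 5.1 give $(a,b,-1)\cdot\omega'(s)\le0$ for all $(a,b)\in\Lambda(z(s))$. By (5.1),
$$\omega'(s)\in\hat C\big(t(s),y(s),\zeta(s)\big)\cap B_1\qquad\text{a.e.}$$

Choose Lipschitz functions $\zeta_k$ that converge uniformly to $\zeta$ and have the same terminal value. The maps $F_k(s,\omega)=\hat C(t,y,\zeta_k(s))\cap B_1$ are Lipschitz in $\omega$ in a fixed tube, with a constant independent of $k$. Moreover, $\operatorname{dist}(\omega',F_k(s,\omega))\le L\sup|\zeta_k-\zeta|$. Filippov's theorem yields solutions of $\omega_k'\in F_k(s,\omega_k)$ that have the terminal value of $\omega$ and converge uniformly to $\omega$.

In the original coordinates, $(\omega_k,\zeta_k)$ is a Lipschitz path with derivative in $C^\sharp$. It is $2$-attainable by Lemmas 2.1, 3.4 and 3.5. Hence the uniform limit $(\omega,\zeta)$ is $\infty$-attainable, and Lemma 3.6 gives $J_\infty(x)\le\sup c\le J^*(x)$. □

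Lemmas 5.1–5.3 prove Theorem 1.4(c).

All arguments apply to compact intervals, where Lemma 3.6 preserves the terminal state. The hypotheses and the functionals are invariant under the time reversal that replaces $f$ and $r$ by $-f(-t,\xi,v)$ and $r(-t,\xi,v)$. So the initial state can be preserved instead. This completes the proof of Theorem 1.4.

## 6. Semialgebraic data and consequences

**Proof of Theorem 1.5** The map $(\tau,\eta,\rho)\mapsto(\tau,\eta,\vartheta(t)\rho)$ preserves $H$, lineality spaces and the Lipschitz property. We may thus assume $\vartheta=1$. By the theorems of Carathéodory and Tarski–Seidenberg, $K_0=C$ has a semialgebraic graph.

Suppose that $K_j$ is semialgebraic and $C\subseteq K_j\subseteq C^\sharp$ on a dense open semialgebraic set. We shrink this set finitely many times, always to a set of the same kind. The orthogonal projector onto $\operatorname{lin}K_j(z)$ is semialgebraic in $z$, hence smooth after shrinking. Its rank is then locally constant, and its columns are smooth semialgebraic fields that span $\operatorname{lin}K_j$. Brackets of such fields are again smooth and semialgebraic.

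We add brackets repeatedly, and each time remove the points where the rank is not locally constant. After at most $n$ rounds we reach the smooth involutive distribution $D_j=\operatorname{Lie}(\operatorname{lin}K_j)$, which lies in $\operatorname{lin}C^\sharp$. Thus $K_{j+1}=\operatorname{cl}(K_j+D_j)$ is semialgebraic and contained in $C^\sharp$.

We now argue locally. If $\operatorname{lin}K_j$ is involutive, then $K_j=C^\sharp$ by Lemma 2.2. Otherwise
$$2\le\dim\operatorname{lin}K_j<\dim D_j\le\dim\operatorname{lin}K_{j+1},$$
and the last inequality is strict unless $\operatorname{lin}K_{j+1}$ is involutive. If $k\ge1$ steps are needed, it follows that $\dim\operatorname{lin}K_{k-1}\ge2k$, and so $n\ge\dim D_{k-1}\ge2k+1$.

Finally, generic Lipschitz continuity applies to $C\cap B_1$ and $C^\sharp\cap B_1$. By homogeneity it gives the Lipschitz property of both fields. Sharpness is shown in Example 7.2. □

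**Corollary 6.1** *Let $C$ be locally Lipschitz on $O$, and let $\operatorname{lin}C$ be a smooth distribution of constant rank on $O$. The following are equivalent.*

1. *For every compact interval $I$, the functional $\int_Ig^{**}(t,x,\dot x)\,dt$ is lower semicontinuous under uniform convergence of absolutely continuous arcs with graphs in $O$.*
2. *The distribution $\operatorname{lin}C$ is involutive.*

**Proof** If $\operatorname{lin}C$ is involutive, then $C^\sharp=C$ on $O$ and (P) is regular there. The functional equals $J^*$, which is lower semicontinuous by (1.1).

Otherwise there are smooth local sections $Y,Z$ of $\operatorname{lin}C$ and a point $z_0$ with $[Y,Z](z_0)\notin C(z_0)$. Fix $v\in U$ and $\rho_0>r(z_0,v)$, and put
$$W=(1,f(\cdot,v),\rho_0)+\lambda[Y,Z].$$
For large $\lambda$ we have $W(z_0)\notin C(z_0)$. Near $z_0$, the field $W$ therefore lies outside $C$ by Lemma 2.1, and inside $R_2$ by Lemmas 3.3 and 3.5. Let $x$ be the state component of a short integral curve of $W$ through $z_0$, defined on $I$. Then $\int_Ig^{**}(t,x,\dot x)\,dt>\rho_0|I|$. Lemmas 3.4 and 3.6 give processes with $x_k\to x$ uniformly and $\limsup_kJ(x_k,u_k)\le\rho_0|I|$. Since $g^{**}\le r$ along processes, lower semicontinuity fails. □

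Under these hypotheses the second condition always holds for $n\le2$.

As in [4], let (PRY) be the problem in which $f$ and $r$ are averaged with respect to probability measures $\mu_t$ on $U$. Let (PRC) be its restriction to measures with at most $n+1$ atoms, and let (PRG) be the problem with integrand $g^{**}$. We add
$$\int_\Omega g^\sharp(t,x(t),\dot x(t))\,dt\to\text{Min},\qquad x(0)=x_0.\tag{PRL}$$
All problems are posed for locally absolutely continuous arcs starting at $x_0$.

**Corollary 6.2** *Let (P) be regular on $\mathbb R^{1+n}$. Let $\Omega=[0,T]$, or let $\Omega=[0,\infty)$ and suppose that for some $v_0\in U$ the equation $\dot x=f(t,x,v_0)$ is forward complete and $r(t,\xi,v_0)\le\psi(t)$ with $\psi\in L_1(\Omega)$. Then (P), (PRC), (PRY), (PRG) and (PRL) have the same infimum. If it is finite, the solutions of (PRL) are exactly the locally absolutely continuous arcs that are locally uniform limits of minimizing sequences of (P).*

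**Proof** The infima do not increase along the list; for the step from (PRY) to (PRG), integrate the affine minorants of $g$ against $\mu_t$. Let $x$ have finite cost in (PRL). On a compact interval, Theorem 1.4(b) approximates $x$ and its cost by processes starting at $x_0$. On the half-line we apply this on $[0,k]$ with error $1/k$, and continue with the control $v_0$ at an extra cost of at most $\int_k^\infty\psi\,dt$. So the infima agree, and each solution of (PRL) is the limit of a minimizing sequence. The converse follows from Lemma 5.2. □

In the calculus of variations the arc may also cross the exceptional set.

**Corollary 6.3** *Let $U=\mathbb R^n$ and $f(z,v)=v$. Then Theorem 1.4(a) and (b) remain true for locally Lipschitz $x$ with $(t,x(t))\in O$ for almost all $t$. For $r$ as in Theorem 1.5, both formulas therefore hold for almost every translate $x+\xi$, $\xi\in\mathbb R^n$, of every locally Lipschitz arc $x$.*

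**Proof** The lower bounds are Lemmas 4.1 and 5.2. For the upper bounds, choose a locally finite family of disjoint compact intervals in the interior of $\Omega$, over which the graph lies in $O$, such that the integral of $r(t,x,\dot x)$ over the complement is at most $\varepsilon$. On each interval we approximate $x$ by Theorem 1.4, keeping the initial state. On a short interval following it, we remove the terminal error by adding an affine function to $x$. Elsewhere we keep $x$. Since $r$ is continuous and $\dot x$ is locally bounded, these corrections change the cost arbitrarily little if the terminal errors are small enough.

The last claim follows from Fubini's theorem, because the complement of the set $O$ of Theorem 1.5 has measure zero. □

## 7. Examples

**Example 7.1** The envelope can jump at $q=2$, and all three relaxations of [4] can miss the solution. Let $U=\mathbb R^2$, $x^*(t)=(0,0,t)$ and $\Delta(t,\xi)=\min\{1,|\xi-x^*(t)|\}$. Consider
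$$
\begin{aligned}
&\int_0^\infty\big(|u|^2+\Delta(t,x)\big)e^{-t}\,dt\to\text{Min},\\
&\dot x=(u_1^3,\ u_2^3,\ x_1u_2^3),\qquad x(0)=0 .
\end{aligned}
$$
On the plane $\eta_3=\xi_1\eta_2$ we have $g=e^{-t}(|\eta_1|^{2/3}+|\eta_2|^{2/3}+\Delta)$ and $g^{**}=e^{-t}\Delta$. Both functions are $+\infty$ elsewhere. The field $C$ is locally Lipschitz, and $\operatorname{lin}C$ is spanned by $\partial_1$ and $\partial_2+\xi_1\partial_3$, whose bracket is $\partial_3$. Hence $g^\sharp=e^{-t}\Delta$ for all $\eta$, and the problem is regular everywhere. By Theorem 1.4,
$$J_q(x^*)=+\infty\quad(1<q<2),\qquad J_q(x^*)=0\quad(q\ge2).$$

Corollary 6.2 applies with $v_0=0$. All infima are zero, and $x^*$ is the unique solution of (PRL) and the limit of a minimizing sequence. None of (PRG), (PRY), (PRC) has a solution, since zero cost forces $x=x^*$.

This problem satisfies the growth condition (G) of [4], which asks for superlinear growth of $r$ in the control. If we take $x^*(t)=(t,0,0)$ instead, then $x^*$ has cost zero in (PRG), while every convex combination that generates it has positive cost. So [4, Lemma 3.3] needs a further hypothesis, such as superlinear growth with respect to the velocity.

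**Example 7.2** The bound in Theorem 1.5 is attained. Let $n=2k+1$, with coordinates $\xi_0,\dots,\xi_{2k}$. Put $Y_0=\partial_0$, $Z_0=0$ and
$$Y_j=\partial_j+\xi_0\partial_{k+j},\qquad Z_j=\partial_{k+j}\qquad(1\le j\le k).$$
Up to antisymmetry, the only nonzero brackets are $[Y_0,Y_j]=Z_j$. Let $U=\mathbb R^{k+1}$, $r=0$ and
$$f=v_0Y_0+\sum_{j=1}^k\big(v_jY_j+|v_j|Z_{j-1}\big).$$
The cone $C$ consists of the vectors in $H$ whose state part $\sum_{j\ge0}a_jY_j+\sum_{j\ge1}b_jZ_j$ satisfies $b_k=0$ and $b_{j-1}\ge|a_j|$ for $2\le j\le k$.

The $j$-th step (1.3) frees $b_j$, and with it $a_{j+1}$. After $j<k$ steps the lineality space is spanned by $Y_0,\dots,Y_{j+1},Z_1,\dots,Z_j$, and it is not involutive. So exactly $k$ steps are needed. For even $n$ we add a constant state.

**Example 7.3** The exceptional set cannot be removed. Let $U=\mathbb R^2$, $r=0$ and
$$\dot x=(u_1,\ u_2,\ x_1x_3u_2).$$
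The field $C$ is locally Lipschitz everywhere. The bracket of the two controlled fields is $\xi_3\partial_3$, so on $\{\xi_3\ne0\}$ the problem is regular and $g^\sharp=0$.

Let $q\ge2$. The arcs $x^\pm(t)=(0,0,\pm|t-1|)$ are limits of their translates by $(0,0,\pm1/k)$, on which $J_q$ vanishes. A diagonal argument gives $J_q(x^\pm)=0$. The arc $x(t)=(0,0,t-1)$ agrees with $x^-$ on $[0,1]$ and with $x^+$ on $[1,\infty)$, so any integral representation would make $J_q(x)$ finite. But along a process, $x_3$ solves the linear equation $\dot x_3=(x_1\dot x_2)\,x_3$ and cannot change sign. Hence $J_q(x)=+\infty$, and $J_q$ is not an integral functional.

For the scalar system $\dot x=xu$ with $U=\mathbb R$ and $r=0$, the same argument works for every $q>1$. So the Lipschitz hypothesis in Theorem 1.4(a) cannot be dropped either.
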